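# A pigeonhole proof that alignment with a value system can always be incentivised

Claude

*Autonomous unpublished manuscript*

**Keywords:** Value alignment; Multi-objective reinforcement learning; Lexicographic optimisation

**Abstract.** Rodriguez-Soto et al. showed that, in a finite multi-objective Markov decision process, the lexicographically optimal policies are exactly the optimal policies for some positive weighting of the rewards. This theorem underlies their method for aligning an agent with a ranked set of moral values. We give a two-paragraph proof. By the pigeonhole principle, one deterministic policy is optimal for infinitely many of the weight vectors $(k^{n-1},\dots,k,1)$, where $n$ is the number of objectives. The sum of any $n$ of these vectors is the required weighting, because a non-zero polynomial of degree less than $n$ cannot have $n$ roots. The proof covers stochastic and history-dependent policies. The only result it needs about decision processes is that a single-objective one has a deterministic optimal policy.

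## 1. Introduction

An autonomous agent that learns from rewards will respect human values only if its rewards favour doing so. When several values are at stake, the rewards must also reflect which values take precedence. Rodriguez-Soto et al. [1] model this situation with one reward function per moral value and a total order on the values. They call a policy *value-aligned* if it is lexicographically optimal for that order. Their *ethical embedding* then merges the rewards into a weighted sum whose optimal policies should be precisely the value-aligned ones.

The main theorem of [1], its Theorem 1, states that suitable positive weights always exist. If there were finitely many policies, any sufficiently separated weights would do. However, stochastic policies form a continuum, and a policy can lose arbitrarily little in an important objective while gaining in a lesser one. The proof in [1] proceeds by induction on the objectives, maximising a ratio of gains to losses over policies. The standard route in optimisation instead shows that the attainable values form a polytope and then chooses weights for its vertices.

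This paper shows that neither device is needed, and makes two contributions. First, we prove the full theorem using only the pigeonhole principle and two elementary properties of polynomials. There is no induction, no description of the attainable values, and no estimate of how large the weights must be. The existence of a lexicographically optimal policy comes out of the same argument. Second, we observe that the proof gives a finite procedure for finding the weights from a value-aligned policy. The theorem is due to [1], and the pigeonhole step adapts an argument of Blackwell [2].

Section 2 fixes notation. Section 3 states the embedding problem and proves that it is solvable. Section 4 explains how to find a solution. Section 5 compares the proof with earlier ones and credits its ingredients, and Section 6 concludes.

## 2. Background

We recall single-objective decision processes in Section 2.1 and multi-objective ones in Section 2.2.

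### 2.1. Single-objective reinforcement learning

**Definition 1 (Markov decision process).** A *finite MDP* $\langle \mathcal S,\mathcal A,R,T\rangle$ consists of a finite state set $\mathcal S$, a finite non-empty action set $\mathcal A(s)$ for each state, real expected rewards $R(s,a,s')$, and transition probabilities $T(s,a,s')$. We fix a discount factor $\gamma\in[0,1)$.

A *policy* $\pi$ may randomise and may depend on the history. We reserve the word *deterministic* for policies that assign one fixed action to each state, so there are finitely many deterministic policies. Writing $S_t$ for the state at time $t$ and $r_{t+1}$ for the next reward, the value of $\pi$ is

$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r_{t+1}\;\Big|\;S_0=s,\ \pi\Big].$$

We need one classical fact [2,3], which [1] also takes as background. Its usual proof is included so that the paper depends on no other result about MDPs.

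**Fact 1.** *Every finite MDP has a deterministic policy $d$ such that $V^d(s)\ge V^\pi(s)$ for all policies $\pi$ and states $s$.*

**Proof.** The right-hand side of the equation

$$v(s)=\max_{a\in\mathcal A(s)}\sum_{s'}T(s,a,s')\big(R(s,a,s')+\gamma v(s')\big)$$

is a $\gamma$-contraction of $v$ in the maximum norm, so a solution $v$ exists. Let $d(s)$ attain the maximum. Under any policy, $\mathbb E[r_{t+1}]\le \mathbb E[v(S_t)]-\gamma\,\mathbb E[v(S_{t+1})]$, with equality under $d$. Multiplying by $\gamma^t$ and summing over $t$ gives $V^\pi(s)\le v(s)=V^d(s)$. $\square$

### 2.2. Multi-objective reinforcement learning

**Definition 2 (Multi-objective MDP).** A *finite $n$-objective MDP* (MOMDP) $\mathcal M=\langle\mathcal S,\mathcal A,\vec R,T\rangle$ is as in Definition 1, but with a vector of rewards $\vec R=(R_1,\dots,R_n)$. A policy $\pi$ has the *value vector* $\vec V^\pi=(V_1^\pi,\dots,V_n^\pi)$.

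There are two ways of comparing value vectors that concern us. The first weighs the objectives.

**Definition 3 (Weighted optimality).** For $\vec w\in\mathbb R^n$, a policy $\pi$ is *$\vec w$-optimal* if $\vec w\cdot\vec V^\pi(s)\ge\vec w\cdot\vec V^\rho(s)$ for all policies $\rho$ and states $s$.

By linearity, $\vec w\cdot\vec V^\pi$ is the value of $\pi$ in the MDP $\langle\mathcal S,\mathcal A,\vec w\cdot\vec R,T\rangle$. Hence Fact 1 provides a deterministic $\vec w$-optimal policy for every $\vec w$. The value vectors of the policies that are $\vec w$-optimal for some $\vec w$ form the set called the *convex hull* $CH(\mathcal M)$.

The second way ranks the objectives.

**Definition 4 (Lexicographic optimality).** A *lexicographic ordering* $l$ is a ranking of the $n$ objectives. We write $\vec x>_l\vec y$ if $\vec x\ne\vec y$ and $\vec x$ is larger in the highest-ranked coordinate where they differ. A policy $\pi$ is *$l$-optimal* if $\vec V^\pi(s)\ge_l\vec V^\rho(s)$ for all policies $\rho$ and states $s$.

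## 3. Formalisation of the ethical embedding problem

We take the following notions from [1]. A *value system* is a finite, totally ordered set of moral values. A *Multi-Valued MDP* is an MOMDP with one reward for each of these values. One reward, $R_a$, represents the agent's own goal, called achievement, which may not be ranked first. The order on the values induces a lexicographic ordering $l$, and the *value-aligned* policies are the $l$-optimal ones.

**Problem 1 (Ethical embedding).** Given a finite Multi-Valued MDP, find strictly positive weights $\vec w$, with $w_a=1$, whose $\vec w$-optimal policies are exactly the value-aligned policies.

The problem asks only that the two criteria agree on the best policies. They cannot in general agree on all comparisons [4, Corollary 2], as the next example shows.

**Example 1.** An agent acts once and then enters an absorbing state without rewards. There are two objectives, and the first is preferred. Actions $a_1,a_2,a_3$ pay $(0,0)$, $(0,1)$ and $(-1,1)$. Let $\rho_\delta$ play $a_3$ with probability $\delta>0$ and $a_2$ otherwise, so that its value is $(-\delta,1)$. Lexicographically, $a_1$ beats every $\rho_\delta$. Yet any positive $\vec w$ prefers $\rho_\delta$ to $a_1$ once $\delta<w_2/w_1$.

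### 3.1. Solvability of the problem

We now prove Theorem 1 of [1]. Its statement is the first assertion below, and the second assertion makes it more precise.

**Theorem 1.** *For every finite $n$-objective MOMDP and lexicographic ordering $l$, there is a vector $\vec w$ of strictly positive weights such that a policy is $\vec w$-optimal if and only if it is $l$-optimal. Moreover, there is a deterministic policy $d$ such that, for every policy $\pi$ and state $s$ with $\vec V^\pi(s)\ne\vec V^d(s)$,*

$$\vec V^d(s)>_l\vec V^\pi(s)\qquad\text{and}\qquad \vec w\cdot\vec V^d(s)>\vec w\cdot\vec V^\pi(s). \tag{1}$$

**Proof.** Number the objectives from most to least preferred, and let $\vec u_k=(k^{n-1},\dots,k,1)$ for $k=1,2,\dots$. By Fact 1, each $\vec u_k$ has a deterministic optimal policy. There are finitely many deterministic policies, so one of them, $d$, is $\vec u_k$-optimal for all $k$ in an infinite set $K$. Take distinct $k_1,\dots,k_n\in K$ and define the positive vector

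$$\vec w=\vec u_{k_1}+\dots+\vec u_{k_n}.$$

Suppose that $\vec V^\pi(s)\ne\vec V^d(s)$. Then

$$p(k)=\vec u_k\cdot\big(\vec V^d(s)-\vec V^\pi(s)\big)$$

is a non-zero polynomial in $k$ of degree less than $n$, and $p\ge0$ on $K$. Since $K$ is unbounded, the leading coefficient of $p$ is positive, which is the first inequality in (1). Since $p$ has fewer than $n$ roots, $p(k_1)+\dots+p(k_n)>0$, which is the second. By (1), the optimal policies under either criterion are exactly those with $\vec V^\pi=\vec V^d$. $\square$

The sum is there to exclude ties with misaligned policies. The next example shows that fewer than $n$ terms may fail to do so.

**Example 2.** Consider a single decision between actions paying $(1,0,2)$ and $(0,3,0)$. Let $d$ take the first action and $\pi$ the second. Then $p(k)=(k-1)(k-2)$, so $d$ is $\vec u_k$-optimal for every positive integer $k$. However, $\pi$ ties with $d$ under $\vec u_1=(1,1,1)$, under $\vec u_2=(4,2,1)$, and under their sum. Adding $\vec u_3=(9,3,1)$ gives $\vec w=(14,6,3)$, under which $d$ earns $20$ and $\pi$ earns $18$.

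The two consequences drawn in [1] follow at once.

**Theorem 2.** *Problem 1 always has a solution.*

**Proof.** Apply Theorem 1 to the ordering induced by the value system. Dividing $\vec w$ by $w_a>0$ leaves its optimal policies unchanged. $\square$

**Corollary 1.** *In a finite MOMDP $\mathcal M$, the value vector of every lexicographically optimal policy belongs to $CH(\mathcal M)$.*

### 3.2. Other conventions for optimality

Optimality is sometimes required only at designated initial states. Since (1) holds state by state, the same $\vec w$ works for any such set of states. It also works for every initial distribution $\mu$: replace $\vec V(s)$ by $\sum_s\mu(s)\vec V(s)$ in the second paragraph of the proof, and $p$ remains non-negative on $K$.

Likewise, (1) gives the equivalence within any class of policies that contains $d$. Thus one weight vector serves whether the agent chooses among deterministic, stationary stochastic, or history-dependent policies.

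## 4. Solving the ethical embedding problem

The set $K$ is infinite, but a designer needs only $n$ suitable integers. These can be recognised once a value-aligned policy is known, and such policies can be sought directly by lexicographic dynamic programming [5,6]. We keep the numbering of the objectives used above.

**Proposition 1.** *Let $\pi_*$ be an $l$-optimal policy of a finite MOMDP. Then $\pi_*$ is $\vec u_k$-optimal for all but finitely many $k$. Furthermore, if it is $\vec u_k$-optimal for $n$ distinct positive integers $k_1,\dots,k_n$, then the optimal policies for $\vec u_{k_1}+\dots+\vec u_{k_n}$ are exactly the $l$-optimal ones.*

**Proof.** Suppose that $\pi_*$ fails to be $\vec u_k$-optimal for infinitely many $k$. Run the proof of Theorem 1 using only those $k$. It yields an $l$-optimal policy $d$ that is $\vec u_k$-optimal for some of them. Any two $l$-optimal policies have the same value vector, so $\vec V^{\pi_*}=\vec V^d$, a contradiction.

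For the second claim, the root count in the proof of Theorem 1 applies with $\pi_*$ in place of $d$. It shows that the optimal policies for the sum are those with $\vec V^\pi=\vec V^{\pi_*}$, which are the $l$-optimal ones. $\square$

Given $\pi_*$ and exact arithmetic, the following steps therefore terminate and solve Problem 1:

1. For $k=1,2,4,8,\dots$, solve the MDP with reward $\vec u_k\cdot\vec R$. Keep $k$ if $\pi_*$ attains the optimal value at every state.
2. Stop when $n$ integers have been kept, and add their vectors $\vec u_k$.
3. Divide the sum by its achievement coordinate.

This procedure does not compute the convex hull. Unlike the linear program of [1], it makes no attempt to minimise the incentives.

## 5. Related work

We first discuss the original proof, then the other routes to the theorem, and finally the sources of the ideas used here.

### 5.1. Ethical embedding

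The embedding of a single moral value was treated in [7], and [1] extended it to value systems. The proof in [1] starts with two objectives. It fixes a policy that is optimal for the preferred objective, and then maximises, over the policies that are not, the ratio of secondary gain to primary loss. An induction merges $n-1$ objectives into one and reuses this case.

With stochastic policies, the base case requires further argument. In Example 1, the reference policy may be $a_1$, and the ratio for $\rho_\delta$ is then $1/\delta$, which is unbounded. One can repair this by choosing a lexicographically optimal reference policy. One must then prove that such a policy exists and that the ratio is bounded over a continuum of competitors. The proof in Section 3.1 has no ratio to bound, and it produces the reference policy itself.

### 5.2. Polytopes and lexicographic dynamic programming

The shortest alternative known to us is geometric. One first shows that every value vector is a convex combination of those of deterministic policies (see [8, Lemma 1], and [9, Corollary 1] for value functions). One then takes weights separated enough to rank the finitely many vertices correctly. Finally, one extends both the lexicographic and the weighted comparison from vertices to convex combinations.

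Equivalent weights of this kind are classical in linear programming [10], and Zhong and Ye [11] recently used the vertex argument for robust MDPs. Alternatively, one can show that a lexicographic optimum is an extreme point and then invoke polyhedral theory to expose it [12, Lemmas 2.2 and 3.14].

A further route goes through the lexicographic version of Bellman's theory [5,6,13]. Having developed it, one chooses weights that correctly rank the finitely many optimal action-value vectors. One then characterises the optimal policies of both criteria by their greedy actions.

Both routes need a structural result about vector-valued returns to reduce the problem to finitely many comparisons, followed by a separate choice of weights. Our proof makes no such reduction, since it compares $d$ directly with an arbitrary policy. Its only input, Fact 1, concerns a single reward and says nothing about rankings of objectives or about which other policies tie with $d$. That input is unavoidable, because it is the case $n=1$ of (1).

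### 5.3. Origins of the ingredients

Each ingredient of the proof is old. Blackwell [2] selects one deterministic policy that is optimal for infinitely many discount factors approaching $1$, and then uses the rationality of values in the discount factor. We vary the weights instead. Encoding a lexicographic order by powers of a parameter is familiar from the perturbation method for the simplex algorithm [14]. Adding supporting functionals to expose the intersection of their faces is standard in convex geometry [15, Chapter 2]. Applying Fact 1 to every scalarisation is also standard [16, Corollary 1].

What we claim is their combination, in which a single polynomial both establishes lexicographic optimality and excludes all unwanted ties. We are not aware of an earlier proof of the theorem along these lines.

## 6. Conclusion and future work

We have given a short, self-contained proof that every lexicographic ordering in a finite MOMDP has the same optimal policies as some positive weighting. Consequently, alignment with a totally ordered value system can always be incentivised by a single reward, from every initial state and against all policies.

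The argument does not bound the size of the weights. A natural next step is to compare the weights and running time of the procedure in Section 4 with those of the convex hull method of [1] on environments with many values.
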